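# A Trichotomy for the Uniqueness of Globally-Optimal Repairs under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a database violates its functional dependencies (FDs), an acyclic priority relation between conflicting facts can be used to single out optimal repairs. Categoricity is the problem of deciding whether just one optimal repair remains. Kimelfeld, Livshits and Peterfreund classified its data complexity under Pareto optimality and under completion optimality. They left the classification under global optimality open.

We give this classification for all sets of FDs. Up to equivalence of FDs, the problem is in polynomial time if every relation has a single FD. Otherwise, it is coNP-complete if every relation has a single FD or two keys, and $\Pi_2^p$-complete in all remaining cases. We also strengthen the Pareto dichotomy: on each of its hard schemas, it is NP-hard to tell instances with exponentially many globally-optimal repairs from instances with just one Pareto-optimal repair. Finally, we classify the global problem when priorities may also compare facts that do not conflict. This gives a different trichotomy, into polynomial-time, NP-complete and $\Pi_2^p$-complete cases.

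## 1. Introduction

A database that violates a set of FDs can be made consistent by deleting facts, and its maximal consistent subsets are called *repairs* [1]. There are usually many of them. Staworko, Chomicki and Marcinkowski [10] proposed to narrow the choice by an acyclic *priority relation* between conflicting facts, which may reflect recency or trust. They defined Pareto-optimal, globally-optimal and completion-optimal repairs, or *p-repairs*, *g-repairs* and *c-repairs*. For each notion, *categoricity* asks whether the priorities leave exactly one optimal repair.

Kimelfeld, Livshits and Peterfreund [5] (see also [6, 7]) studied the data complexity of this question. They showed that c-categoricity is always tractable. They also showed that p-categoricity is tractable when each relation has a single FD, up to equivalence, and coNP-complete otherwise. For g-categoricity they proved tractability for a single FD, and $\Pi_2^p$-completeness for $\{\emptyset\to A,\ B\to C\}$ and a family of related pairs of FDs. They asked for a full classification, and in particular whether any further schema is tractable. Even the binary relation with $A\to B$ and $B\to A$ was left unresolved. To our knowledge, these questions have remained open.

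Our main result answers them (Theorem 6.1). For every fixed schema, with FDs taken up to equivalence, the following hold.

- If every relation has a single FD, g-categoricity is in polynomial time. This is the known case.
- Otherwise, if every relation has a single FD or two keys, it is coNP-complete.
- In all remaining cases, it is $\Pi_2^p$-complete.

For instance, $\{A\to B,\ B\to A\}$ is coNP-complete over $R(A,B)$ and $\Pi_2^p$-complete over $R(A,B,C)$. The lower bounds hold even for inputs that have a unique c-repair and no priority chain of more than five facts.

We also strengthen the hard side of the Pareto dichotomy (Theorem 5.1). On each hard schema, it is NP-hard to distinguish instances $I$ with at least $2^{|I|/20}$ g-repairs from instances with a unique p-repair. Uniqueness is therefore coNP-hard for every semantics that lies between the global and the Pareto ones.

We then allow priorities between facts that do not conflict, a relaxation whose study is deferred in [5, footnote 2]. We obtain a second trichotomy for g-categoricity (Theorem 7.1), with different boundaries and a different middle class. For example, the FD $A\to B$ over $R(A,B,C)$ becomes NP-complete.

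Hardness of recognizing a g-repair does not by itself give hardness of categoricity. Under transitive priorities the former can be coNP-complete while the latter is tractable [5]. A reduction must arrange that, on positive inputs, all repairs but one are eliminated. With $\emptyset\to A$ this is done by a fact that conflicts with all others. Under two keys, however, a fact conflicts with at most two facts of any repair. Our main tool is a gadget, the *switch*, that achieves the same effect under this limitation.

## 2. Preliminaries

### 2.1 Schemas and Conflicts

A *schema* $\mathbf S$ consists of finitely many relation symbols and a set $\Delta$ of FDs $R:X\to Y$. We write $\Delta_{|R}$ for the FDs over $R$. An FD is a *key* if $X\cup Y$ contains all attributes of $R$. Trivial FDs are allowed, so the empty set is equivalent to a single FD.

An *instance* is a finite set of facts. Two facts over $R$ *conflict* if, for some $X\to Y$ in $\Delta_{|R}$, they agree on $X$ but not on $Y$. A set of facts is *consistent* if no two of them conflict. A *repair* of $I$ is a maximal consistent subset of $I$.

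### 2.2 Priorities

A *priority relation* on $I$ is an acyclic binary relation $\succ$. If $f\succ f'$, we say that $f$ *dominates* $f'$. The relation is *standard* if it relates only conflicting facts. Its *height* is the largest number of facts in a chain $f_1\succ\dots\succ f_k$. Priorities are standard except in Sections 4 and 7, where they are arbitrary.

### 2.3 Preferred Repairs

Let $J\ne K$ be consistent subsets of $I$.

- $K$ is a *global improvement* of $J$ if each fact of $J\setminus K$ is dominated by some fact of $K\setminus J$.
- $K$ is a *Pareto improvement* of $J$ if one fact of $K\setminus J$ dominates all of $J\setminus K$.

A Pareto improvement is also a global one, and every improvement contains a fact outside $J$. A consistent set is a *g-repair* if it has no global improvement, and a *p-repair* if it has no Pareto improvement.

A *greedy run* scans $I$ in an order in which each fact precedes those it dominates. It keeps each fact that conflicts with none kept earlier. The results of greedy runs are the *c-repairs*. For standard priorities, this agrees with the original definition through completions [10].

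## 3. Categoricity

For $\mathrm x\in\{\mathrm p,\mathrm g,\mathrm c\}$ and a fixed schema $\mathbf S$, the problem x-categoricity$\langle\mathbf S\rangle$ asks whether a given pair $(I,\succ)$ has exactly one x-repair. We use the following upper bounds.

**Theorem 3.1** ([5, Corollary 4.4 and Theorem 7.1]). *For standard priorities, g-categoricity$\langle\mathbf S\rangle$ is in $\Pi_2^p$. It is in coNP if every $\Delta_{|R}$ is equivalent to a single FD or to two keys. It is in polynomial time if every $\Delta_{|R}$ is equivalent to a single FD.*

Our lower bounds reduce from CNF satisfiability and from $\mathsf{QCNF}_2$. The latter asks whether $\forall\mathbf x\,\exists\mathbf y\,\psi$ holds for a CNF formula $\psi$, and it is $\Pi_2^p$-complete [11]. We assume that $\psi$ has at least one clause and no empty clause. Variables and clauses serve as distinct constants.

## 4. Preliminary Insights

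### 4.1 Blockers

A *blocker* of a fact $f$ is a fact that conflicts with $f$ and is not dominated by $f$. The following is known for standard priorities [2, 10]. We include a proof because we also need it for arbitrary ones.

**Proposition 4.1.** *Every c-repair is a g-repair, every g-repair is a p-repair, and every p-repair is a repair. A consistent set $J$ is a p-repair if and only if every fact outside $J$ has a blocker in $J$.*

*Proof.* Suppose that $K$ globally improves the result $J$ of a greedy run. Consider the first scanned fact on which $J$ and $K$ differ. It is not in $J\setminus K$, since its dominator in $K\setminus J$ would come earlier. It is not in $K\setminus J$, since it would conflict with an earlier fact of $J$, which is also in $K$. This is a contradiction. The other two containments follow from the definitions.

If $f\notin J$ has no blocker in $J$, then inserting $f$ and deleting the facts that conflict with it is a Pareto improvement. Conversely, the witnessing fact of a Pareto improvement dominates all facts of $J$ that conflict with it. ∎

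In particular, a g-repair always exists.

### 4.2 Fact-Wise Reductions

A *fact-wise reduction* [8] between two schemas is an injective, polynomial-time map of facts that preserves conflict and non-conflict. It turns each $(I,\succ)$ into an isomorphic input, so it transfers all the lower bounds below. We use the single-relation schemas of [3, 5]. The first is binary and the others are ternary.

| Schema | FDs |
|---|---|
| $\mathbf S^0$ | $A\to B,\ B\to A$ |
| $\mathbf S^1$ | $AB\to C,\ BC\to A,\ AC\to B$ |
| $\mathbf S^2$ | $A\to B,\ B\to A$ |
| $\mathbf S^3$ | $AB\to C,\ C\to B$ |
| $\mathbf S^4$ | $A\to B,\ B\to C$ |
| $\mathbf S^5$ | $A\to C,\ B\to C$ |
| $\mathbf S^6$ | $\emptyset\to A,\ B\to C$ |

**Theorem 4.2** ([3]; [5, Theorem 5.8, Lemmas 5.9 and 5.10]). *Let $\mathbf S$ have one relation, with FDs not equivalent to a single FD. If they are equivalent to two keys, there is a fact-wise reduction from $\mathbf S^0$ to $\mathbf S$. Otherwise, there is one from some $\mathbf S^i$ with $1\le i\le6$. Moreover, there is one from $\mathbf S^0$ to each of $\mathbf S^1,\dots,\mathbf S^5$.*

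Hardness for one relation extends to a whole schema by leaving the other relations empty.

### 4.3 The Switch

A *menu* is a nonempty instance $H$ with a priority relation and a partition into *groups* $H_a$, for $a\in\Gamma$. Each group has a nonempty set $C_a\subseteq H_a$ of *candidates*, and its other facts are *challengers*. We require that:

1. each challenger conflicts with all candidates of its group;
2. if $f\succ f'$, then $f$ is a challenger and $f'$ is a candidate.

A *selection* is a consistent set of candidates that meets every $C_a$. The switch reduces the question of whether some selection is an optimal repair to non-categoricity.

**Construction.** Split $\Gamma$ into one or two nonempty *sides* $\Gamma_i$. Two sides are needed only for $\mathbf S^1$. For each side, add facts $t_i$ and $e_i$.

With one side, put $\Gamma_1^+=\Gamma_1$. With two sides, put $\Gamma_i^+=\Gamma_i\cup\{\lambda_i\}$, where $\lambda_i$ is a new *link* index and $H_{\lambda_i}=C_{\lambda_i}=\{e_{3-i}\}$.

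Add facts $g_a,h_a,r_a$ for each $a\in\Gamma_i^+$, and a fact $d_a$ for each $a\in\Gamma_i$. The conflicts that involve new facts must be exactly these:

- any two among $t_i$, $e_i$ and the $g_a$ with $a\in\Gamma_i^+$;
- any two among $g_a,h_a,r_a$;
- $h_a$ with each fact of $H_a$;
- $d_a$ with $e_i$, with $h_a$ and with each fact of $H_a$, for $a\in\Gamma_i$;
- possibly some pairs $d_a,d_b$.

Keep the priorities of $H$. For $a\in\Gamma_i^+$, add
$$t_i\succ g_a,\qquad g_a\succ e_i,\qquad g_a\succ h_a,\qquad h_a\succ r_a .$$
For $a\in\Gamma_i$, also let $h_a$ dominate $d_a$ and the challengers of $H_a$, and let $d_a$ dominate the candidates of $H_a$.

We call the result a *switched instance*. Each priority goes forward in the following list of five levels: the $t_i$; the $g_a$; the $e_i$ and $h_a$; the $r_a$, $d_a$ and challengers; the candidates of $H$. So the priority relation is acyclic and has height at most five. It is standard if that of $H$ is.

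Let $J_0$ consist of all $t_i$ and all $h_a$. For $M\subseteq H$, let $M^+$ consist of $M$, all $e_i$ and all $r_a$.

**Lemma 4.3.** *In a switched instance, $J_0$ is the only c-repair. For $\mathrm x\in\{\mathrm p,\mathrm g\}$, the x-repairs are precisely $J_0$ and the sets $M^+$ such that $M$ is both a selection and an x-repair of $H$.*

Informally, $d_a$ keeps the candidates of group $a$ out unless $e_i$ is present. Once $e_i$ is present, $g_a$ forces a candidate in. No improvement can then delete $e_i$: it would have to insert both $g_a$ and $h_a$, which conflict.

The next lemma says that the required conflicts can be produced by the FDs we need. Both lemmas are proved in Appendix A.

**Lemma 4.4.** *Let $H$ be a menu whose groups are the classes of facts that agree on*

- *$A$, if the schema is $\mathbf S^0$ or $\mathbf S^2$;*
- *$AB$, if the schema is $\mathbf S^3$;*
- *$AC$, if the schema is $\mathbf S^1$, where we assume that $C$ takes exactly the values $1$ and $2$.*

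*Then a switched instance over the same schema can be built in polynomial time.*

## 5. p-Categoricity

The following theorem strengthens the hardness side of the dichotomy in [5, Theorem 5.1].

**Theorem 5.1.** *Suppose that some $\Delta_{|R}$ is not equivalent to a single FD. Given a CNF formula $\psi$, one can build in polynomial time an instance $I$ over $\mathbf S$, with a standard priority relation of height at most five and a unique c-repair, such that:*

- *if $\psi$ is unsatisfiable, there is exactly one p-repair;*
- *if $\psi$ is satisfiable, there are at least $2^{|I|/20}$ g-repairs.*

*In particular, p-categoricity$\langle\mathbf S\rangle$ and g-categoricity$\langle\mathbf S\rangle$ are both coNP-hard.*

By Theorem 4.2, it suffices to treat $\mathbf S^0$ and $\mathbf S^6$. Let $s$ be the number of literal occurrences in $\psi$. We add $s$ variables that appear in no clause. A satisfiable formula then has at least $2^s$ satisfying assignments.

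### 5.1 Hardness for $\mathbf S^0$

We build a menu whose groups are determined by $A$.

- Each variable $z$ has the candidates $(z,z)$ and $(z,\neg z)$.
- For each clause $c$ and literal $\ell\in c$, there is a candidate $(c,\langle c,\ell\rangle)$ and a challenger $(c,\ell)$ that dominates it.

A selection $M$ consists of one fact $(z,\ell)$ per variable, which declares $\ell$ true, and one fact $(c,\langle c,\ell_c\rangle)$ per clause. Every such choice is a repair.

If some $\ell_c$ is false, then $(c,\ell_c)$ has no blocker in $M$, so $M$ is not a p-repair.

Suppose instead that all $\ell_c$ are true. The facts of $M$ for the variables are undominated, so every improvement keeps them. The only dominator of $(c,\langle c,\ell_c\rangle)$ conflicts with one of them. Hence no fact of $M$ can be deleted, and $M$ is a g-repair.

Now apply Lemmas 4.4 and 4.3. If $\psi$ is unsatisfiable, $J_0$ is the only p-repair. Otherwise, each satisfying assignment gives a different g-repair. The instance has six facts per variable, four per clause, two per occurrence and two more. Thus $|I|\le 12s+4s+2s+2\le20s$.

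### 5.2 Hardness for $\mathbf S^6$

We modify the reduction of [5, Theorem 5.7]. Add to $\psi$ two unit clauses on two fresh variables. The facts are $t=(\odot,0,0)$, a fact $k_c=(c,0,0)$ for each clause, and $(\otimes,z,b)$ for each variable $z$ and $b\in\{0,1\}$. Let $t$ dominate every $k_c$. Let $k_c$ dominate $(\otimes,z,b)$ unless setting $z=b$ satisfies $c$.

Because of the unit clauses, $t$ is the only undominated fact. It conflicts with all others, so $\{t\}$ is the only c-repair. The other repairs are the sets $\{k_c\}$, which $\{t\}$ Pareto-improves, and the truth assignments.

An assignment that falsifies $c$ is Pareto-improved by $\{k_c\}$. Conversely, a global improvement of an assignment must contain some $k_c$ and hence equal $\{k_c\}$. It then dominates the entire assignment, so $c$ is falsified. Thus satisfying assignments are g-repairs, and the other assignments are not p-repairs. Finally, $|I|\le5s+7\le20s$. This proves Theorem 5.1. ∎

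## 6. g-Categoricity

We now prove our main result.

**Theorem 6.1.** *Let $\mathbf S$ be a schema. For standard priorities, g-categoricity$\langle\mathbf S\rangle$ is:*

1. *in polynomial time, if every $\Delta_{|R}$ is equivalent to a single FD;*
2. *coNP-complete, if case 1 fails and every $\Delta_{|R}$ is equivalent to a single FD or to two keys;*
3. *$\Pi_2^p$-complete otherwise.*

*The lower bounds hold for inputs that have a unique c-repair and height at most five.*

Theorem 3.1 gives the upper bounds, and Theorem 5.1 gives hardness in case 2. For case 3, Theorem 4.2 leaves the schemas $\mathbf S^1,\dots,\mathbf S^6$. We handle $\mathbf S^1$, $\mathbf S^2$ and $\mathbf S^3$ by one construction, and then deal with the other three. Fix an input $\forall\mathbf x\,\exists\mathbf y\,\psi$ to $\mathsf{QCNF}_2$.

### 6.1 A Graph for the Formula

An *occurrence* is a pair $o=(c,\ell)$ where $\ell$ is a literal of the clause $c$. We build a directed graph $N$ that has one *stage* per variable and one per clause. Each stage has its own entry and exit nodes. These are joined by internally disjoint directed paths, called *tracks*.

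- The stage of a variable $z$ has a track for each $\ell\in\{z,\neg z\}$. Its first inner node is the *gate* $\gamma_\ell$. The gate is followed by two consecutive nodes $p'_o,p_o$ for each occurrence $o$ of the literal complementary to $\ell$.
- The stage of a clause has a track for each of its occurrences $o$, with inner nodes $q'_o,q_o$ in this order.

Arrange the stages cyclically, with the variable stages first. Add an arc from the exit of each stage to the entry of the next. Exactly two of these arcs run between a variable stage and a clause stage, and we call them *bridges*.

The nodes $p_o$ and $q_o$ are *mates*. A simple directed cycle of $N$ follows one track in every stage. We call it *valid* if it contains no two mates.

The variable tracks of a cycle define an assignment, in which the literals of the chosen tracks are true. The cycle contains $p_o$ exactly when the literal of $o$ is false. Hence:

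$(*)$ *An assignment is defined by some valid cycle if and only if it satisfies $\psi$.*

### 6.2 The Menu

Take a new name $w_x$ for each universal variable $x$. A *cell* is a pair of one of the following kinds:

- a *loop* $(v,v)$, for each node $v$ of $N$;
- an *arc* $(u,v)$ of $N$;
- a *lock* $(w_x,\gamma_\ell)$ or $(\gamma_\ell,w_x)$, for $x$ universal and $\ell\in\{x,\neg x\}$.

The first component of a cell is its *row*, and the second is its *column*. The loops of two mates are *twins*.

We define three maps on nodes and on the names $w_x$.

- Put $[q_o]=p_o$, and $[v]=v$ for all other $v$.
- Put $\sigma(v)=2$ for nodes in clause stages, and $\sigma(v)=1$ otherwise.
- Let $\rho$ send each $q'_o$ to $p'_o$, send the clause-stage end of each bridge to its other end, and fix everything else.

We encode the cell $(u,v)$ as the following fact:
$$\mathbf S^1:\ (\rho(u),[v],\sigma(u)),\qquad \mathbf S^2:\ ([u],[v],\langle u,v\rangle),\qquad \mathbf S^3:\ (u,[u],[v]).$$

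**Lemma 6.2.** *Each encoding is injective. Distinct cells $(u,v)$ and $(u',v')$ conflict exactly under the following conditions:*

- *over $\mathbf S^1$: $u=u'$, or $v=v'$, or they are the arcs $(p'_o,p_o)$ and $(q'_o,q_o)$ for some $o$;*
- *over $\mathbf S^2$: they are not twins, and $[u]=[u']$ or $[v]=[v']$;*
- *over $\mathbf S^3$: they are not twins, and $u=u'$ or $[v]=[v']$.*

In all three encodings, therefore, cells that share a row or a column conflict, and so do the arcs that enter two mates.

The arcs are the challengers, and the loops and locks are the candidates. Each arc $(u,v)$ dominates the loop $(u,u)$. Over $\mathbf S^2$ and $\mathbf S^3$, the arc entering a node that has a mate also dominates the loop of that mate. By Lemma 6.2, these priorities are standard.

The groups are the rows, except that over $\mathbf S^2$ the rows of two mates form one group. This gives a menu $H$ of the form required by Lemma 4.4.

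Let $\alpha$ be an assignment to $\mathbf x$. A gate $\gamma_\ell$ is *closed* if $\ell$ is a literal of a universal variable and is false under $\alpha$. Let $M_\alpha$ consist of the two locks of each closed gate and the loops of all other nodes.

**Lemma 6.3.** *The selections that are repairs of $H$ are exactly the sets $M_\alpha$. Moreover, $M_\alpha$ has a global improvement in $H$ if and only if $\alpha$ extends to an assignment that satisfies $\psi$.*

Lemmas 6.2 and 6.3 are proved in Appendix B. By Lemma 4.3, the switched instance has a unique g-repair exactly when no $M_\alpha$ is a g-repair of $H$. By Lemma 6.3, this happens exactly when $\forall\mathbf x\,\exists\mathbf y\,\psi$ holds. This proves the lower bound for $\mathbf S^1$, $\mathbf S^2$ and $\mathbf S^3$.

### 6.3 The Remaining Schemas

Consider the maps
$$(a,b,c)\mapsto(\langle a,b\rangle,c,b)\qquad\text{and}\qquad(a,b,c)\mapsto(\langle a,b\rangle,c,\langle b,c\rangle).$$
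They are fact-wise reductions from $\mathbf S^3$ to $\mathbf S^4$ and to $\mathbf S^5$, respectively. In both cases, two images violate the first FD exactly when the originals violate $AB\to C$. They violate the second exactly when the originals violate $C\to B$.

The schema $\mathbf S^6$ is covered by [5, Theorem 7.2]. We recall that reduction in order to verify the two restrictions on the input. Its facts are:

- $t=(2,0,0)$;
- $(1,z,b)$ for each variable $z$ and bit $b$;
- $(0,x,b)$ for each universal variable $x$ and bit $b$;
- $(0,c,0)$ for each clause $c$.

Let $t\succ(1,z,b)$ and $(1,x,b)\succ(0,x,b)$. Let $(1,z,b)\succ(0,c,0)$ whenever setting $z=b$ satisfies $c$, whether $z$ is universal or existential.

The height is three. The only undominated fact is $t$, and it conflicts with all others, so $\{t\}$ is the only c-repair. It improves every repair with $A=1$.

A repair with $A=0$ consists of all clause facts and an assignment $\alpha$ to $\mathbf x$. Its global improvements are the consistent sets of facts with $A=1$ that dominate all its facts. These are the partial assignments that extend $\alpha$ and satisfy every clause. So $\{t\}$ is the only g-repair exactly when $\forall\mathbf x\,\exists\mathbf y\,\psi$ holds. This completes the proof of Theorem 6.1. ∎

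## 7. Cross-Conflict Priorities

We now allow any acyclic priority relation, including one that compares facts of different relations. Fagin, Kimelfeld and Kolaitis [3] studied repair checking in this setting.

**Theorem 7.1.** *Let $\mathbf S$ be a schema. For arbitrary acyclic priorities, g-categoricity$\langle\mathbf S\rangle$ is:*

1. *in polynomial time, if every $\Delta_{|R}$ is equivalent to a single key, or if every $\Delta_{|R}$ is equivalent to a single FD with an empty left-hand side;*
2. *NP-complete, if case 1 fails and every $\Delta_{|R}$ is equivalent to a single FD;*
3. *$\Pi_2^p$-complete otherwise.*

Membership in $\Pi_2^p$ holds because categoricity says that, of any two distinct consistent subsets, at least one has an improvement. The main step for the first two cases is that, with one FD per relation, only linearly many repairs need to be examined.

Suppose that each relation has one FD $X\to Y$. A *block* is a class of facts of one relation that agree on $X$. A *subblock* is a class that agrees on $X\cup Y$. Two facts conflict exactly when they lie in different subblocks of one block. A repair thus consists of one subblock from each block.

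Put $I_1=I$. While $I_i$ is nonempty, choose a fact $f_i$ that is undominated within $I_i$. Let $B_i$ be its block and $S_i$ its subblock, and put $I_{i+1}=I_i\setminus B_i$. Finally, let $T_i=\bigcup_{j\ge i}S_j$.

**Lemma 7.2.** *The instance $I$ has a unique g-repair if and only if, for every $i$ and every subblock $S\ne S_i$ of $B_i$, the set $S\cup T_{i+1}$ has a global improvement in $I_i$.*

The lemma gives membership in NP, since all these improvements can be guessed together. Appendix C proves the lemma and the remaining bounds.

## 8. Related Work

The closest work is that of Kimelfeld, Livshits and Peterfreund [5, 6, 7]. We take from it the upper bounds of Theorem 3.1 and the reductions for $\mathbf S^6$. Their proof for p-categoricity$\langle\mathbf S^0\rangle$ already forces a family of facts to leave the repair together, and the switch builds on that idea. What the switch adds is that no global improvement can undo the change, and that an arbitrary menu can be attached to it.

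Fagin et al. [3] proved dichotomies for g-repair checking, for both standard and cross-conflict priorities. The schemas $\mathbf S^1,\dots,\mathbf S^6$, the analysis of FD sets behind Theorem 4.2, and the view of improvements as cycles come from their work. The two families in case 1 of Theorem 7.1 are their tractable families for cross-conflict repair checking. The graph of Section 6.1 follows the classical encoding of satisfiability by paths with forbidden pairs [4].

Livshits and Kimelfeld [9] established dichotomies for counting preferred repairs. Hardness of counting does not imply hardness of deciding whether the count is one. Bienvenu and Bourgaux [2] proved that uniqueness of the g-repair is $\Pi_2^p$-complete for DL-Lite knowledge bases. Their constraints are not FDs, so that result does not classify FD schemas.

## 9. Concluding Remarks

Theorem 6.1 supplies the missing one of the three classifications of categoricity under FDs. For standard priorities, and assuming $\mathrm P\ne\mathrm{NP}$, the Pareto and global semantics have the same tractable schemas. The global problem is $\Pi_2^p$-complete on every schema for which [3] proves g-repair checking coNP-complete.

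We have not determined the least height needed for hardness on each schema. Standard priorities of height at most two are transitive, so g-categoricity is tractable for them [5, Corollary 7.7]. Our lower bounds use height at most five. A classification for heights three and four remains open.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.3

**The c-repair.** The set $J_0$ is consistent, and every other fact conflicts with one of its members. In a greedy run, $t_i$ precedes all facts that conflict with it. So every $t_i$ is kept, and all $g_a$ and $e_i$ are discarded. Every remaining fact that conflicts with $h_a$ comes after $h_a$, so $h_a$ is kept. Thus $J_0$ is the only c-repair. By Proposition 4.1, it is also a g-repair and a p-repair.

**The other p-repairs.** Let $J$ be a p-repair. We apply the blocker criterion of Proposition 4.1 four times.

1. *$J$ contains no $g_a$, and it contains $t_i$ or $e_i$ for each $i$.* Indeed, the only blocker of $t_i$ is $e_i$. Both conflict with every $g_a$ of side $i$.

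2. *For each $a\in\Gamma_i^+$, either $h_a\in J$ or $J$ meets $C_a$.* Indeed, the only blockers of $h_a$ are $g_a$ and the facts of $C_a$. It follows that $J$ contains no $d_a$ and no challenger, since these conflict with $h_a$ and with all of $C_a$.

3. *If $J$ contains no $e_i$, then $J=J_0$.* By step 1, it contains every $t_i$. By step 2, it contains $h_a$ for each link $a$. For $a\in\Gamma$, the fact $d_a$ needs a blocker in $J$. It dominates $C_a$, and $J$ contains no $e_i$, no $d_b$ and no challenger. So $h_a\in J$, and hence $J=J_0$.

4. *If $J$ contains some $e_i$, then $J=M^+$ for a selection $M$.* Let $a\in\Gamma_i^+$. The blockers of $g_a$ are $t_i$, $r_a$ and other facts $g_b$. Of these, only $r_a$ can be in $J$. So $r_a\in J$ and $h_a\notin J$, and $J$ meets $C_a$ by step 2. If there are two sides, the case $a=\lambda_i$ gives $e_{3-i}\in J$, and the same argument applies to the other side. Thus $J=M^+$ for the selection $M=J\cap H$.

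Every g-repair is a p-repair. It therefore remains to show, in both senses, that a selection $M$ has an improvement in $H$ if and only if $M^+$ has one in the switched instance.

**The "only if" direction.** The facts $e_i$ and $r_a$ conflict neither with each other nor with $H$. So if $K\subseteq H$ improves $M$, then $K^+$ improves $M^+$ in the same sense.

**The "if" direction.** Let $K$ improve $M^+$. If some $g_a$ were in $K$, then $r_a$ would be deleted. Its only dominator $h_a$ would then be in $K$, although it conflicts with $g_a$. So $K$ contains no $g_a$. Only the $g_a$ dominate the $e_i$, so $K$ contains every $e_i$. Consequently, it contains no $t_i$ and no $d_a$.

Suppose first that $M\subseteq K$. Then $K$ contains no $h_a$ either. All facts of $K\setminus M^+$ therefore lie in $H$, and $K\cap H$ properly contains $M$. This is an improvement in both senses.

Otherwise, some fact of $M$ is deleted. Since $K$ contains no $d_a$, every fact of $K$ that dominates a fact of $M$ lies in $H$. Hence $K\cap H$ improves $M$ in the same sense in which $K$ improves $M^+$. ∎

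### A.2 Proof of Lemma 4.4

Identify each group with its common value or pair of values. Let $\odot,\otimes,\odot_i,\otimes_i$ and the $\hat a$, one for each index $a$, be distinct fresh constants. Over $\mathbf S^1$, the side of a group is its $C$-value $i$, and we write $j=3-i$. The other schemas use one side.

| Fact | $\mathbf S^0$ | $\mathbf S^3$, $a=(a_1,a_2)$ | $\mathbf S^1$, $a=(a_1,i)$ | $\mathbf S^1$, $a=\lambda_i$ |
|---|---|---|---|---|
| $t_i$ | $(\odot,\odot)$ | $(\odot,\odot,\odot)$ | $(\odot_i,\odot_i,i)$ | |
| $e_i$ | $(\odot,\otimes)$ | $(\odot,\odot,\otimes)$ | $(\odot_i,\otimes_i,i)$ | |
| $g_a$ | $(\odot,\hat a)$ | $(\odot,\odot,\hat a)$ | $(\odot_i,\hat a,i)$ | $(\odot_i,\otimes_j,i)$ |
| $h_a$ | $(a,\hat a)$ | $(a_1,a_2,\hat a)$ | $(a_1,\hat a,i)$ | $(\odot_j,\otimes_j,i)$ |
| $r_a$ | $(\hat a,\hat a)$ | $(\hat a,\hat a,\hat a)$ | $(\hat a,\hat a,i)$ | $(\hat a,\otimes_j,i)$ |
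| $d_a$ | $(a,\otimes)$ | $(a_1,a_2,\otimes)$ | $(a_1,\otimes_i,i)$ | |

**The schemas $\mathbf S^0$ and $\mathbf S^2$.** Over $\mathbf S^0$, equal $A$-values make $t_1,e_1$ and the $g_a$ conflict pairwise. They also make $h_a$ and $d_a$ conflict with each other and with $H_a$. Equal $B$-values make $g_a,h_a,r_a$ conflict pairwise, and likewise $e_1$ and the $d_a$. No other conflict involves a new fact.

Over $\mathbf S^2$, append a fixed third value to the same facts. The conflicts are unchanged.

**The schema $\mathbf S^3$.** The pair $AB$ plays the role of $A$ above, and $C$ plays the role of $B$. Facts with equal $C$-values conflict only when their $B$-values differ. This holds within each triple $g_a,h_a,r_a$, and between $e_1$ and each $d_a$. It can fail only between two facts $d_a,d_b$, which the construction permits.

**The schema $\mathbf S^1$.** Distinct facts conflict exactly when they agree on two attributes. Among facts with $C=i$, the analysis for $\mathbf S^0$ applies. In addition, the three link facts share the $B$-value $\otimes_j$, and $g_{\lambda_i}$ has the $A$-value $\odot_i$, as required.

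Facts with different $C$-values conflict only if they agree on $AB$. Every new fact has a fresh $B$-value, and only $\otimes_1$ and $\otimes_2$ among these occur with both $C$-values. By the table, the only pairs that result are $h_{\lambda_i},e_j$. These are the required link conflicts. ∎

## Appendix B. Proofs for Section 6

### B.1 Proof of Lemma 6.2

**The schemas $\mathbf S^2$ and $\mathbf S^3$.** We first show that distinct cells with $[u]=[u']$ and $[v]=[v']$ are twins.

If $u=u'$, then $v$ and $v'$ are mates $p_o,q_o$. This is impossible, since column $p_o$ meets only the rows $p'_o,p_o$, and column $q_o$ meets only the rows $q'_o,q_o$.

So $u$ and $u'$ are mates. Each of their rows contains one loop and one arc. The two arcs end at distinct nodes that have no mate. Hence $[v]=[v']$ forces both cells to be loops.

Both encodings are injective. For $\mathbf S^2$ this is due to the third attribute, and for $\mathbf S^3$ it is because twins have different rows.

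Over $\mathbf S^2$, two cells conflict when exactly one of $[u]=[u']$ and $[v]=[v']$ holds. Over $\mathbf S^3$, they conflict when $u=u'$ and $[v]\ne[v']$, or when $[v]=[v']$ and $[u]\ne[u']$. By the claim above, these are the stated conditions.

**The schema $\mathbf S^1$.** Say that a cell $(u,v)$ lies in *plane* $\sigma(u)$. The map $\rho$ is injective on the rows of each plane. Plane 1 has no column $q_o$ and plane 2 has no column $p_o$, so $[\cdot]$ is injective on the columns of each plane. Thus the encoding is injective. Within a plane, cells conflict exactly when they share a row or a column.

Cells in different planes conflict exactly when $\rho(u)=\rho(u')$ and $[v]=[v']$. There are two possibilities for their rows.

- The rows are $p'_o$ and $q'_o$. Their columns are $\{p'_o,p_o\}$ and $\{q'_o,q_o\}$. The only conflicting pair is $(p'_o,p_o),(q'_o,q_o)$.
- The rows are the ends of a bridge $(b,b')$. Row $b$ has the columns $b,b'$. Row $b'$ has the column $b'$ and columns that are inner nodes without a mate. The only conflicting pair is $(b,b'),(b',b')$, and these cells share a column.

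Finally, the only columns that occur in both planes are the heads $b'$ of the bridges. Such a column contains just the two cells above. So all cells that share a column do conflict. ∎

### B.2 Proof of Lemma 6.3

**The selections.** The set $M_\alpha$ has exactly one cell in each row and each column, and it contains no arc. Gates and the names $w_x$ have no mates. By Lemma 6.2, $M_\alpha$ is therefore consistent. It meets every row, so it is both a selection and a repair.

Conversely, a selection contains exactly one lock $(w_x,\gamma_\ell)$ for each universal variable $x$. Define $\alpha$ by making these literals $\ell$ false. The lock excludes the loop of $\gamma_\ell$, so the selection contains $(\gamma_\ell,w_x)$. This in turn excludes the other lock in column $w_x$. Hence the selection is contained in $M_\alpha$, and it equals $M_\alpha$ if it is a repair.

**The "if" direction.** Suppose that $\alpha$ extends to a satisfying assignment. By $(*)$, there is a valid cycle $Z$ that avoids the closed gates. Obtain $K$ from $M_\alpha$ by inserting the arcs of $Z$ and deleting the loops of its nodes. Over $\mathbf S^2$ and $\mathbf S^3$, also delete the loops of the mates of these nodes.

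Since $Z$ is simple and contains no two mates, its arcs do not conflict with each other. By Lemma 6.2, every cell of $M_\alpha$ that conflicts with one of them has been deleted. So $K$ is consistent.

The loop of a node on $Z$ is dominated by the arc of $Z$ that leaves the node. A deleted loop of its mate is dominated by the arc of $Z$ that enters the node. Thus $K$ is a global improvement.

**The "only if" direction.** Let $K$ be a global improvement of $M_\alpha$. Since $M_\alpha$ is maximal, $K$ deletes some cell. Only arcs dominate, so $K$ contains an arc. The locks of $M_\alpha$ are undominated and remain in $K$.

Let $(u,v)$ be any arc in $K$. The node $v$ is not a closed gate, since otherwise the arc would conflict with the lock in column $v$. So $(v,v)\in M_\alpha\setminus K$, and $K$ contains a dominator of $(v,v)$. This dominator cannot be the arc entering a mate of $v$, because that arc conflicts with $(u,v)$. It is therefore an arc that leaves $v$.

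Repeating this step shows that $K$ contains a simple directed cycle of $N$ that avoids the closed gates. The cycle is valid, because the arcs entering two mates conflict. By $(*)$, it defines a satisfying assignment that extends $\alpha$. ∎

## Appendix C. Proofs for Section 7

### C.1 Proof of Lemma 7.2

We use two observations.

(a) *If $J$ is a g-repair of $I_{i+1}$, then $S_i\cup J$ is a g-repair of $I_i$.* An improvement $K$ would keep the undominated fact $f_i$, so $K\cap B_i\subseteq S_i$. All inserted facts would lie in $I_{i+1}$, and $K\cap I_{i+1}$ would improve $J$.

(b) *If $J$ is a g-repair of $I_i$, then $J\cap I_{i+1}$ is a g-repair of $I_{i+1}$.* An improvement of $J\cap I_{i+1}$, together with $J\cap B_i$, would improve $J$.

By (a), each $T_i$ is a g-repair of $I_i$. Suppose that some $S\cup T_{i+1}$ with $S\ne S_i$ has no improvement in $I_i$. Then repeated use of (a) extends it to a g-repair of $I$ other than $T_1$.

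Conversely, suppose that all these sets have improvements. We show by downward induction, starting from the empty instance, that $T_i$ is the only g-repair of $I_i$. By (b) and the induction hypothesis, each g-repair of $I_i$ has the form $S\cup T_{i+1}$ for a subblock $S$ of $B_i$. Our assumption forces $S=S_i$. ∎

### C.2 Proof of Theorem 7.1

**Tractability.** By Lemma 7.2, it suffices to test in polynomial time whether a given repair $J$ has a global improvement. The tests are those of [3], and we recall them.

With keys, $J$ has one fact per block. Draw an arc $B\to B'$ if some fact of $B'\setminus J$ dominates the fact of $J$ in $B$. In an improvement, some block loses its fact, and each such block has an arc to a block that also loses its fact. So the graph has a cycle. Conversely, inserting the witnesses along a simple cycle, in place of the facts of $J$ in those blocks, gives an improvement.

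With empty left-hand sides, each relation is a single block, so there are polynomially many repairs. Any improvement remains one when it is extended to a repair. It is thus enough to try all repairs.

**NP-hardness.** In case 2, some relation has an FD that is not equivalent to a key. This FD is nontrivial and omits an attribute. The relation can therefore hold a block with three subblocks of any prescribed sizes.

Likewise, some relation has a nontrivial FD with a nonempty left-hand side. It can hold any number of further blocks, each with three singleton subblocks. The two relations may be the same.

Given a CNF formula $\psi$, create one block with the subblocks $\{t\}$, $\{d\}$ and $S=\{k_c: c\text{ is a clause}\}$. For each variable $z$, create a block with the subblocks $\{h_z\}$, $\{b_z\}$ and $\{b_{\neg z}\}$. The priorities are
$$t\succ d,\qquad d\succ h_z,\qquad h_z\succ b_z,\qquad h_z\succ b_{\neg z},\qquad b_\ell\succ k_c\ \text{ for }\ell\in c .$$

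Apply Lemma 7.2 with $f_1=t$, followed by the facts $h_z$. The alternative $\{d\}$ is improved by $t$, and each alternative $\{b_\ell\}$ is improved by the corresponding $h_z$. So the instance has a unique g-repair exactly when $J=S\cup\{h_z: z\text{ is a variable}\}$ has an improvement.

If $\psi$ has a satisfying assignment, then $d$ and the facts $b_\ell$ of its true literals form an improvement of $J$.

Conversely, an improvement $K$ inserts $t$, $d$ or some $b_\ell$. In the last case it deletes some $h_z$, and so it contains $d$. In every case, therefore, all $k_c$ are deleted. Their dominators $b_\ell$ in $K$ contain no complementary pair and meet every clause. Hence $\psi$ is satisfiable.

**$\Pi_2^p$-hardness.** By Theorem 4.2, it suffices to treat $\mathbf S^6$ and $\mathbf S^0$. The first is covered by Section 6.3.

For $\mathbf S^0$, let the input be $\forall\mathbf x\,\exists\mathbf y\,\psi$, with clauses $c_1,\dots,c_m$. We build a menu, grouped by $A$, with the following facts:

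- for each $j$, the candidates $s_j=(j,j)$ and $k_j=(c_j,c_j)$, and the challenger $n_j=(j,c_j)$;
- for each variable $z$, the candidate $s_z=(z,\langle z\rangle)$, and the challengers $b_\ell=(z,\ell)$ for $\ell\in\{z,\neg z\}$;
- for each universal variable $x$, the candidates $(w_x,x)$ and $(w_x,\neg x)$.

Let $n_{j+1}\succ s_j$, with indices taken cyclically. Let $n_1\succ s_z$ for every variable $z$, and let $b_\ell\succ k_j$ whenever $\ell\in c_j$.

The selections are the sets $M_\alpha$, one for each assignment $\alpha$ to $\mathbf x$. Here $M_\alpha$ consists of all $s_j$, $k_j$ and $s_z$, and of the facts $(w_x,\ell)$ with $\ell$ false under $\alpha$. Each $M_\alpha$ is a repair.

Suppose that a satisfying assignment extends $\alpha$. Take the facts $(w_x,\ell)$ of $M_\alpha$, all $n_j$, and the facts $b_\ell$ of the true literals. This set is consistent and globally improves $M_\alpha$.

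Conversely, an improvement $K$ of $M_\alpha$ contains a challenger. If it contains some $b_\ell$, it deletes some $s_z$ and so contains $n_1$. If it contains $n_j$, it deletes $s_j$ and so contains $n_{j+1}$. Hence $K$ contains all $n_j$ and deletes all $k_j$.

The literals $\ell$ with $b_\ell\in K$ therefore meet every clause, and they contain no complementary pair. None is false under $\alpha$, because the facts $(w_x,\ell)$ of $M_\alpha$ are undominated and remain in $K$. So $\alpha$ extends to a satisfying assignment.

By Lemmas 4.4 and 4.3, the switched instance has a unique g-repair if and only if $\forall\mathbf x\,\exists\mathbf y\,\psi$ holds. ∎
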